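\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}_2}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of the Minimax Optimality of\\[4pt] Private Accelerated Frank-Wolfe}\\
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Marchis and Loh analyzed a noisy Frank-Wolfe method for differentially private least squares over an $\ell_2$-ball, assuming that the gradient stays away from zero. They showed that logarithmically many iterations suffice, and that the excess empirical risk attains the minimax rate $\widetilde{\Theta}(n^{-2/3})$ when $n \approx p^{3/2}$ and the radius is about $p^{-1/2}$. We give a short, self-contained proof of this result. For the lower bound, we dispense with fingerprinting codes: we hide one random sign in each of $p$ orthogonal directions, and apply the definition of privacy to one sign at a time. For the upper bound, we take expectations in a one-step inequality, so that the risk analysis needs no concentration. Both bounds come out stronger. The upper bound improves by a factor of $\log n$, and the lower bound allows a constant $\delta$ and tracks the radius of the constraint set.
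\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of differential privacy in empirical risk minimization (ERM) depends on the geometry of the constraint set. Talwar et al.~\cite{TTZ} ran the Frank-Wolfe method with noisy gradients, and found that the cost for the Lasso is $\widetilde{\Theta}(n^{-2/3})$. Marchis and Loh~\cite{ML} turned to $\ell_2$-balls. There, a lower bound on the norm of the gradient makes the method converge geometrically, so that fewer iterations, and hence less noise, are needed.

Their paper treats several models. We take its main theorem to be the result with which it opens: accelerated Frank-Wolfe is minimax optimal for private least squares over a ball. This consists of a convergence guarantee for inexact Frank-Wolfe \cite[Theorem 1]{ML}, an upper bound \cite[Theorem 2]{ML}, and a lower bound \cite[Theorem 3]{ML}, which are matched in \cite[Section 3.1.3]{ML}. Our Theorems~\ref{thm:fw}--\ref{thm:lower} and Corollary~\ref{cor:minimax} contain these four statements, for the same algorithm. The proofs invoke no result from the literature on privacy or optimization. Table~\ref{tab} compares the ingredients. We do not revisit the results of \cite{ML} on parametric models or on Nesterov's method.

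\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.2cm}|p{5.2cm}|p{3.8cm}|p{3.3cm}|}
\hline
\textbf{Statement} & \textbf{Proof in \cite{ML}} & \textbf{Proof Here} & \textbf{Gain}\\
\hline
Lower bound & Fingerprinting lemma imported from \cite{TTZ}; a second lemma converting small loss into agreement with consensus columns & A two-point bound for each sign; a fourth moment & Constant $\delta$; any $\alpha\in(0,1]$ in place of $\alpha\in(0.993,1)$\\
\hline
Hard data meet the gradient condition & Separate proposition & Triangle inequality & $S_1=1$ in place of $S_1<0.01$\\
\hline
Upper bound & Midpoint argument, Gaussian tail bound, union bound, integration of the tail & Midpoint argument, linearity of expectation & A factor of $\log n$\\
\hline
Privacy & Gaussian mechanism and advanced composition, both imported & One moment generating function & None\\
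\hline
\end{tabular}
\caption{\textbf{The two proofs.} The radius is $\alpha/\sqrt p$, and $S_1$ is the constant in the gradient condition \eqref{eq:class}.}
\label{tab}
\end{table}

The principal simplification is in the lower bound (Section~\ref{sec:lower}). The construction of \cite{TTZ,ML} keeps its secret in the covariates of roughly $\sqrt p$ records, and relies on the fingerprinting argument of Bun et al.~\cite{BUV} to trace one of them. That technique has since been streamlined and extended \cite{PTU,Nar,CWZ}, but it still rests on a carefully chosen prior and a correlation inequality. Our observation is that no tracing is needed here. Since $n\ge p$ in the regime of interest, each of $p$ orthogonal directions can be given a secret response of its own. The loss is then a squared distance to a point that encodes $p$ independent signs. A private estimator cannot find this point, whereas the constraint set contains a reasonable approximation to it.

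The tools that we combine are known. Recovering secret bits from linear measurements is the reconstruction attack of Dinur and Nissim~\cite{DN}. Dwork and Yekhanin~\cite{DY} carried it out with a Fourier basis, and Kasiviswanathan et al.~\cite{KRS} applied it to regression estimators. Testing one sign at a time is Assouad's method \cite{Ass}, developed for privacy by Acharya et al.~\cite{ASZ}. The closest hard instance that we know is that of Arora et al.~\cite{ABGMU}, who use repeated coordinate vectors with random responses when the covariates are bounded in $\ell_2$; see also Ghazi et al.~\cite{GGKMZ} for lower bounds in which only the responses are private. Orthogonal records with response zero already serve as a ridge penalty in \cite{TTZ}. What we add is that a basis with small entries, together with a rounding step, yields the full lower bound of \cite{TTZ,ML}.

For the upper bound (Section~\ref{sec:upper}), the saving is more modest. Geometric convergence over strongly convex sets goes back to Levitin and Polyak~\cite{LP}, and like \cite{ML}, we use the midpoint argument of Garber and Hazan~\cite{GH}. We state it as an inequality that holds for an arbitrary search point, which removes the need for a high-probability event. The privacy calculation is the standard one behind the moments accountant \cite{Aba} and concentrated differential privacy \cite{BS}.

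\section{Preliminaries}\label{sec:prelim}

We write $\Ball(D)$ for the closed $\ell_2$-ball of radius $D>0$ about the origin in $\R^p$. Tildes on $O$, $\Omega$, and $\Theta$ hide logarithmic factors.

\subsection{Preliminaries on Optimization}

A differentiable function $F$ is \emph{$\tau_u$-smooth} over $\C$ if $F(y)\le F(x)+\nabla F(x)^T(y-x)+\frac{\tau_u}{2}\|y-x\|_2^2$ for all $x,y\in\C$.

\begin{definition}
A convex set $\C$ is \emph{$\alpha_\C$-strongly convex} if, whenever $x,y\in\C$ and $\gamma\in[0,1]$, it contains the closed ball with center $\gamma x+(1-\gamma)y$ and radius $\gamma(1-\gamma)\frac{\alpha_\C}{2}\|x-y\|_2^2$.
\end{definition}

The ball $\Ball(D)$ is $\frac1D$-strongly convex. Indeed, for $x,y\in\Ball(D)$, the point $z=\gamma x+(1-\gamma)y$ satisfies $\|z\|_2^2\le D^2-\gamma(1-\gamma)\|x-y\|_2^2$, and $\|z\|_2\le(\|z\|_2^2+D^2)/(2D)$.

The next result, proved in Appendix~\ref{app:fw}, places no restriction on how the search points $v_t$ are chosen.

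\begin{theorem}\label{thm:fw}
Let $\C\subseteq\R^p$ be compact and $\alpha_\C$-strongly convex. Let $F$ be convex, differentiable, and $\tau_u$-smooth over $\C$, with $\|\nabla F\|_2\ge r>0$ on $\C$. Set $\eta=\min\{1,\frac{\alpha_\C r}{4\tau_u}\}$ and $c=1-\frac\eta2$. Given $x_0,v_0,v_1,\ldots\in\C$, define
\[
x_{t+1}=(1-\eta)x_t+\eta v_t,\qquad h_t=F(x_t)-\min_{\C}F,\qquad \Delta_t=\max_{v\in\C}\,(v_t-v)^T\nabla F(x_t).
\]
Then
\begin{equation}\label{eq:step}
h_{t+1}\le c\,h_t+3(1-c)\Delta_t .
\end{equation}
Consequently, if the $v_t$ are possibly random and $\E[\Delta_t]\le\Delta$ for all $t$, then $\E[h_t]\le c^th_0+3\Delta$ for all $t\ge0$.
\end{theorem}

\begin{remark}
Since $c=\max\{\frac12,1-\frac{\alpha_\C r}{8\tau_u}\}$ and $3\Delta=\frac{3\Delta\eta}{2(1-c)}$, the deterministic case is exactly \cite[Theorem 1]{ML}.
\end{remark}

\subsection{Preliminaries on Differential Privacy}

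Two datasets of the same size are \emph{neighbors} if they differ in one record.

\begin{definition}
Let $\epsilon,\delta\ge0$. A randomized estimator is \emph{$(\epsilon,\delta)$-DP} if its laws $P$ and $P'$ on any two neighbors satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$.
\end{definition}

The lower bound uses only the following consequence, a bound on the total variation distance:
\begin{equation}\label{eq:tv}
P(A)-P'(A)\le P(A)-e^{-\epsilon}\big(P(A)-\delta\big)\le\epsilon+\delta .
\end{equation}

\subsection{The Statistical Setting}

Records lie in $\mathcal E=[-1,1]^p\times[-1,1]$. For a dataset $\D_n=\{(x_i,y_i)\}_{i=1}^n\in\mathcal E^n$, the loss and its smoothness constant are
\[
\Loss(\theta,\D_n)=\frac1{2n}\sum_{i=1}^n(y_i-x_i^T\theta)^2,\qquad \beta_\Loss=\Big\|\frac1n\sum_{i=1}^nx_ix_i^T\Big\|_2 .
\]
For $S_1>0$, the datasets satisfying the gradient condition of \cite{ML} form the class
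\begin{equation}\label{eq:class}
\mathcal S_n(D,S_1)=\big\{\D_n\in\mathcal E^n:\ \|\nabla\Loss(\theta,\D_n)\|_2\ge S_1\beta_\Loss D\ \text{ for all }\theta\in\Ball(D)\big\}.
\end{equation}
On $\Ball(D)$, the gradient $(x^T\theta-y)x$ of any single record has norm at most $L_2:=\sqrt p+pD$. We measure an estimator $\hat\theta$ by its expected excess empirical risk
\[
R_\C(\hat\theta,\D_n)=\E\big[\Loss(\hat\theta(\D_n),\D_n)\big]-\inf_{\theta\in\C}\Loss(\theta,\D_n).
\]

\section{Private ERM for Distribution-Free Data}\label{sec:erm}

\subsection{Upper Bound}\label{sec:upper}

Algorithm~\ref{alg} is \cite[Algorithm 3]{ML} with the parameters of \cite[Theorem 2]{ML}. Its learning rate does not depend on the data. The guarantee below is proved in Appendix~\ref{app:upper}.

\begin{algorithm}
\caption{Private accelerated Frank-Wolfe over $\C=\Ball(D)$}\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta_0\in\C$. Set $\eta=\min\{1,S_1/4\}$ and $\sigma^2=64L_2^2T\log\big(\tfrac{5T}{2\delta}\big)\log\big(\tfrac2\delta\big)/(n\epsilon)^2$.
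\For{$t=0,\ldots,T-1$}
\State $G_t=\nabla\Loss(\theta_t,\D_n)+\xi_t$, with $\xi_t\sim N(0,\sigma^2I_p)$ drawn independently.
\State $\theta_{t+1}=(1-\eta)\theta_t+\eta v_t$, where $v_t=\arg\min_{v\in\C}G_t^Tv$.
\EndFor
\State \textbf{return} $\theta_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $D,S_1>0$, $0<\epsilon\le0.9$, and $\delta\in(0,1)$. Let $T\ge\log_{1/c}(n)$, where $c=1-\frac\eta2$. Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP on all of $\mathcal E^n$, and every $\D_n\in\mathcal S_n(D,S_1)$ satisfies
\[
R_\C(\theta_T,\D_n)\le\frac{50(\sqrt p+pD)D\sqrt{pT}\,\log\big(\frac{5T}{2\delta}\big)}{n\epsilon}.
\]
\end{theorem}

\begin{remark}
If $S_1$ is an absolute constant, then $T=\lceil\log_{1/c}(n)\rceil\asymp\log n$, and the bound is of order
\[
\frac{(\sqrt p+pD)D\sqrt p\,\log^{1/2}(n)\log(\log(n)/\delta)}{n\epsilon}.
\]
This is \cite[Theorem 2]{ML}, with $\log^{1/2}(n)$ in place of $\log^{3/2}(n)$.
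\end{remark}

\subsection{Lower Bound}\label{sec:lower}

As in \cite{ML}, the constraint set is now only required to contain the vertices of a cube. The estimator may take values outside it. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $p\le n\le\frac{p}{2D}$ and $\epsilon+\delta\le\frac15$, and let $\C\supseteq\{-\frac D{\sqrt p},\frac D{\sqrt p}\}^p$. For every $(\epsilon,\delta)$-DP estimator $\hat\theta:\mathcal E^n\to\R^p$, there is a dataset $\D_n\in\mathcal S_n(D,1)$ such that
\[
R_\C(\hat\theta,\D_n)\ge\frac{D^2}{16}.
\]
\end{theorem}

\begin{remark}\label{rem:recover}
Fix $\alpha\in(0,1]$ and take $D=\alpha/\sqrt p$, so that the cube is $\{-\frac\alpha p,\frac\alpha p\}^p$. Suppose $p\asymp m^2$ and $n\asymp m^3/\log m$, as in \cite{ML}. For large $m$, we have $p\le n\le p^{3/2}/2$, and the lower bound is
\[
\frac{\alpha^2}{16p}\asymp\frac1{(n\log n)^{2/3}}.
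\]
This contains \cite[Theorem 3]{ML}, which is the case $\alpha\in(0.993,1)$, $\epsilon=0.1$, and $\delta=o(1/n^2)$.
\end{remark}

\begin{remark}
The unit $\ell_1$-ball contains $\{-\frac1p,\frac1p\}^p$. Taking $p=\lceil(2n)^{2/3}\rceil$ with $n\ge4$ therefore gives a lower bound of order $n^{-2/3}$ for the private Lasso, compared with $(n\log n)^{-2/3}$ in \cite{TTZ}.
\end{remark}

\subsection{Minimax Optimality}

The hard datasets of Theorem~\ref{thm:lower} already belong to the class covered by Theorem~\ref{thm:upper}, so the statement of \cite[Section 3.1.3]{ML} follows at once.

\begin{corollary}\label{cor:minimax}
Fix $\alpha,S_1\in(0,1]$ and $\omega>0$. Let $p\asymp m^2$, $n\asymp m^3/\log m$, $\epsilon=0.1$, $\delta\asymp n^{-\omega}$, $D=\alpha/\sqrt p$, and $\C=\Ball(D)$. As $m\to\infty$,
\[
\inf_{\hat\theta}\ \sup_{\D_n\in\mathcal S_n(D,S_1)}R_\C(\hat\theta,\D_n)=\widetilde\Theta\big(n^{-2/3}\big),
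\]
where the infimum is over $(\epsilon,\delta)$-DP estimators with values in $\C$. Algorithm~\ref{alg} attains this rate with $T\asymp\log n$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $\widetilde O(\sqrt p/n)=\widetilde O(n^{-2/3})$. Remark~\ref{rem:recover} gives the lower bound, since $\mathcal S_n(D,1)\subseteq\mathcal S_n(D,S_1)$.
\end{proof}

Marchis and Loh also ask for a lower bound that displays the size of $\C$, and for optimality at other values of $n$ and $p$. The usual device of replicating and padding a dataset (cf.\ \cite{BST}) gives a partial answer. This extension is not used above, and is proved in Appendix~\ref{app:general}.

\begin{prop}\label{prop:general}
Let $n\ge p$, $D\le\frac12$, and $0<\epsilon+\delta\le\frac15$, and let $\C\supseteq\{-\frac D{\sqrt p},\frac D{\sqrt p}\}^p$. For every $(\epsilon,\delta)$-DP estimator $\hat\theta$, there is a dataset $\D_n\in\mathcal S_n(D,1)$ such that
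\[
R_\C(\hat\theta,\D_n)\ge\frac1{640}\min\Big\{D^2,\ \frac{pD}{n(\epsilon+\delta)}\Big\}.
\]
\end{prop}

\begin{remark}
Suppose $D\le\min\{\frac12,\frac1{\sqrt p}\}$, $0<\delta\le\epsilon\le0.1$, and $n\ge\frac p{D\epsilon}$. For fixed $S_1\le1$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:general} then both give the rate $\frac{pD}{n\epsilon}$, up to factors logarithmic in $n$ and $1/\delta$.
\end{remark}

\section{Conclusion}

The minimax optimality of private accelerated Frank-Wolfe reduces to a one-step inequality for the algorithm and a one-sign testing bound for its competitors. Our hard datasets share their covariates, so the lower bound persists when only the responses are protected. For radii $D\gg1/\sqrt p$, the upper bound is dominated by $p^{3/2}D^2/(n\epsilon)$, and our construction does not determine whether this term is necessary.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

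\subsection{Proof of Theorem~\ref{thm:fw}}\label{app:fw}

Let $g=\nabla F(x_t)$ and $\ell(y)=g^Ty-\min_{v\in\C}g^Tv$. The function $\ell$ is affine and nonnegative on $\C$. We have $\ell(v_t)=\Delta_t$ by definition, and $\ell(x_t)\ge h_t$ by convexity of $F$. Since $\C$ contains the ball of radius $\frac{\alpha_\C}8\|v_t-x_t\|_2^2$ about the midpoint of $x_t$ and $v_t$, the value of $\ell$ at that midpoint is at least $\|g\|_2$ times the radius:
\[
\frac{\ell(x_t)+\ell(v_t)}2\ \ge\ \frac{\alpha_\C r}8\|v_t-x_t\|_2^2\ \ge\ \frac{\tau_u\eta}2\|v_t-x_t\|_2^2 .
\]
Smoothness therefore gives
\[
h_{t+1}-h_t\ \le\ \eta\big(\ell(v_t)-\ell(x_t)\big)+\eta\,\frac{\ell(x_t)+\ell(v_t)}2\ \le\ \frac\eta2\,(3\Delta_t-h_t),
\]
which is \eqref{eq:step}. Taking expectations yields $\E[h_{t+1}]-3\Delta\le c\,(\E[h_t]-3\Delta)$, and the last claim follows by induction. \qed

\section{Proofs for Section~\ref{sec:erm}}

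\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Risk.} If $\beta_\Loss=0$, the loss is constant and there is nothing to prove. Otherwise, Theorem~\ref{thm:fw} applies with $\alpha_\C=1/D$, $\tau_u=\beta_\Loss$, and $r=S_1\beta_\Loss D$, and its learning rate is that of Algorithm~\ref{alg}. Since $(v_t-v)^TG_t\le0$ for all $v\in\C$, we have $\Delta_t\le2D\|\xi_t\|_2$, so $\E[\Delta_t]\le2D\sigma\sqrt p$. Also, $h_0\le2DL_2$ and $c^T\le1/n$. Hence
\[
R_\C(\theta_T,\D_n)\le\frac{2DL_2}n+6D\sigma\sqrt p .
\]
The stated bound follows from $\sigma\le8L_2\sqrt T\log(\frac{5T}{2\delta})/(n\epsilon)$ and $\log(\frac{5T}{2\delta})>0.9\ge\epsilon$.

\medskip\noindent
\textbf{Privacy.} Each $\theta_t$ is a fixed function of $G_0,\ldots,G_{t-1}$, so it suffices to compare the laws $P$ and $P'$ of $(G_0,\ldots,G_{T-1})$ on neighbors $\D_n$ and $\D_n'$. Put $d_t=\nabla\Loss(\theta_t,\D_n)-\nabla\Loss(\theta_t,\D_n')$, so that $\|d_t\|_2\le2L_2/n$. Along a run on $\D_n$,
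\[
Z:=\log\frac{dP}{dP'}=\sum_{t=0}^{T-1}\frac{2\xi_t^Td_t+\|d_t\|_2^2}{2\sigma^2}.
\]
Given the past, the $t^{\text{th}}$ summand is Gaussian, with moment generating function $\exp\big((\lambda+\lambda^2)\|d_t\|_2^2/(2\sigma^2)\big)$. Take $\lambda=\frac2\epsilon\log\frac2\delta\ge1$. Since $\sigma^2\ge16L_2^2T\log(\frac2\delta)/(n\epsilon)^2$, Markov's inequality gives
\[
P(Z>\epsilon)\le e^{-\lambda\epsilon}\exp\Big(\frac{4\lambda^2L_2^2T}{n^2\sigma^2}\Big)\le\Big(\frac\delta2\Big)^2\cdot\frac2\delta<\delta .
\]
Thus $P(A)\le P(A\cap\{Z\le\epsilon\})+\delta\le e^\epsilon P'(A)+\delta$ for every event $A$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{The datasets.} Let $u_1,\ldots,u_p$ be an orthonormal basis of $\R^p$ with $\|u_j\|_\infty\le\sqrt{2/p}$. The real Fourier (Hartley) basis, with entries $u_{jl}=\big(\cos\frac{2\pi jl}p+\sin\frac{2\pi jl}p\big)/\sqrt p$, works for every $p$. Its orthonormality follows by summing the identity $(\cos a+\sin a)(\cos b+\sin b)=\cos(a-b)+\sin(a+b)$ over $l$. For $s\in\{-1,1\}^p$, put
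\[
\theta^s=\frac{2D}{\sqrt p}\sum_{j=1}^ps_ju_j,\qquad\text{so that}\quad\|\theta^s\|_2=2D .
\]
Let $k=\lfloor n/p\rfloor$. For each $j$, the dataset $\D^s$ contains a group of $k$ records with covariate $\sqrt{p/2}\,u_j$. The first has response $\sqrt2\,kDs_j$, and the others have response $0$. The remaining $n-kp$ records are $(0,0)$. All records lie in $\mathcal E$, because $kD\le\frac12$. Flipping one sign changes exactly one record.

The mean response in group $j$ is $\sqrt2\,Ds_j=\sqrt{p/2}\,u_j^T\theta^s$, so $\theta^s$ fits every group mean exactly. Therefore
\begin{equation}\label{eq:loss}
\Loss(\theta,\D^s)=\Loss(\theta^s,\D^s)+\frac{\beta_\Loss}2\|\theta-\theta^s\|_2^2,\qquad\beta_\Loss=\frac{kp}{2n}\ge\frac14 .
\end{equation}
On $\Ball(D)$, the gradient has norm $\beta_\Loss\|\theta-\theta^s\|_2\ge\beta_\Loss D$, so $\D^s\in\mathcal S_n(D,1)$. From now on, $s$ is uniformly random and $\hat\theta=\hat\theta(\D^s)$.

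\medskip\noindent
\textbf{A private estimator is far from $\theta^s$.} Let $\hat s_j=\frac{\sqrt p}{2D}u_j^T\hat\theta$. Condition on all signs other than $s_j$, and let $f_+$ and $f_-$ be the densities of $\hat s_j$ given $s_j=1$ and $s_j=-1$, with respect to a common measure. By \eqref{eq:tv}, we have $\int\min\{f_+,f_-\}\ge\frac45$. The conditional mean of $(\hat s_j-s_j)^2$ is thus
\[
\int\frac{(z-1)^2f_+(z)+(z+1)^2f_-(z)}2\ \ge\ \int(z^2+1)\min\{f_+(z),f_-(z)\}\ \ge\ \frac45 .
\]
Summing over $j$ gives
\begin{equation}\label{eq:far}
\E\|\hat\theta-\theta^s\|_2^2=\frac{4D^2}p\sum_{j=1}^p\E(\hat s_j-s_j)^2\ge3.2\,D^2 .
\end{equation}

\medskip\noindent
\textbf{A vertex of the cube is closer.} Each coordinate of $\theta^s$ has the form $W=\sum_ja_js_j$, where $\sum_ja_j^2=4D^2/p$ by orthonormality. We have $\E W^4=3(\E W^2)^2-2\sum_ja_j^4\le3(\E W^2)^2$, while H\"older's inequality gives $(\E W^2)^3\le(\E|W|)^2\,\E W^4$. Hence $\E|W|\ge2D/\sqrt{3p}$, as in the classical proof of Khintchine's inequality. Let $v^s\in\{-\frac D{\sqrt p},\frac D{\sqrt p}\}^p\subseteq\C$ have the same signs as $\theta^s$, with zero counted as positive. Then
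\begin{equation}\label{eq:near}
\E\|v^s-\theta^s\|_2^2=5D^2-\frac{2D}{\sqrt p}\,\E\|\theta^s\|_1\le\Big(5-\frac4{\sqrt3}\Big)D^2\le2.7\,D^2 .
\end{equation}

By \eqref{eq:loss}, \eqref{eq:far}, and \eqref{eq:near}, the average of $R_\C(\hat\theta,\D^s)$ over $s$ is at least $\frac18(3.2-2.7)D^2=D^2/16$. Some $s$ attains at least this average. \qed

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

Set $n'=\min\{n,\lfloor\frac p{2D}\rfloor\}\ge p$ and $q=\big\lfloor\min\{\frac n{n'},\frac1{5(\epsilon+\delta)}\}\big\rfloor\ge1$. Given a dataset of size $n'$, repeat each record $q$ times, append $n-qn'$ records $(0,0)$, and apply $\hat\theta$. By $q$ applications of \eqref{eq:tv}, this estimator is $(0,\frac15)$-DP on $\mathcal E^{n'}$. The enlargement multiplies the loss by $qn'/n$, and so preserves the gradient condition. Theorem~\ref{thm:lower} thus supplies $\D_n\in\mathcal S_n(D,1)$ with $R_\C(\hat\theta,\D_n)\ge\frac{qn'}n\cdot\frac{D^2}{16}$. Finally, either $n'=n$ or $n'\ge\frac p{4D}$, so
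\[
qn'\ge\frac12\min\Big\{n,\frac{n'}{5(\epsilon+\delta)}\Big\}\ge\frac1{40}\min\Big\{n,\frac p{D(\epsilon+\delta)}\Big\},
\]
which gives the claim. \qed

\end{document}
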